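# Three Factions Suffice: The Threshold for Stable Pluralism in the Alignment Game

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Alignment Game of Falahati et al. (2025), two factions curate a model's outputs in turn by the Bradley–Terry (BT) rule, and the surviving outputs are added to the training data. That paper concludes that diversity collapses, and that coverage, symmetric influence and independence of initialization are incompatible. We show that, when data accumulate, these conclusions depend on having only two factions. With two, almost no initial distribution converges to a limit that keeps differently rewarded outputs. With three, each curating once per round, any distribution on a third of the outputs can be approximated by a stable equilibrium, without fresh real data. With a longer round, three factions can satisfy all three properties on every initial distribution outside an arbitrarily thin boundary layer. No number of factions can remove that layer.

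## 1 Introduction

Content often passes through several filters before it returns to a training corpus. Falahati et al. (2025) model this with two factions. A **Model Owner** selects from the corpus, a model is trained on the selection, and the **Public** selects from the model's outputs. What remains is appended to the corpus. Their results predict a shrinking support in every regime, and they propose the extension to more agents as the next step.

There is reason to expect the prediction to extend. Each BT filter on its own concentrates mass, and an output must pass every filter to be kept. We ask: *how many factions, curating in sequence, are needed for a diverse corpus to be a stable long-run outcome?*

The answer is three. Our contributions are:

1. A lower bound: two factions have no stable diverse equilibrium, whatever their rewards, pool sizes or order of moves.
2. A matching construction: three factions can stabilize an essentially arbitrary distribution on a third of the outputs.
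3. A sharp limit on the impossibility theorem: it extends to any number of factions, but already with three it can hold only because of initial distributions arbitrarily close to the boundary.

## 2 Related Work

Ferbach et al. (2024) show that retraining under one BT curator concentrates the model on the maximizers of its reward. Mixing in a fixed share of reference data can stabilize the loop (Zhao, Fu and Pham 2025; Wei et al. 2026). Accumulating data can prevent collapse in uncurated loops (Gerstgrasser et al. 2024), but Qiao et al. (2026) show that selection toward one target restores it.

The closest positive result is by Falahati et al. (2026). They preserve diversity by drawing one reward at random for each selection, so each faction controls its own share of the data. In the sequential loop studied here, every retained sample passes through every faction. For that loop, the recent account of Sarker et al. (2026) rests on the negative conclusions of the Alignment Game.

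Arieli and Babichenko (2016) prove that alternating noiseless pairwise selection by two players, without accumulation, concentrates a uniform payoff distribution on a point. Laslier and Laslier (2017) obtain a stable mixed limit in an urn driven by one intransitive tournament. All our curators are transitive.

Our construction borrows an idea from gene regulation. Two mutual inhibitors form a toggle switch (Gardner, Cantor and Collins 2000), while three in a ring give negative feedback (Elowitz and Leibler 2000). We also use standard arguments on likelihood ratios (Karlin 1968) and stochastic approximation (Pemantle 1990; Benaïm 1999).

## 3 Problem Definition

### 3.1 Model Components

Let $\mathcal X$ be a finite set of outputs and $\Delta$ the simplex of distributions on it. Faction $i$ has a reward $r_i:\mathcal X\to\mathbb R$ and an optimal set $A_i=\arg\max r_i$.

**Definition 1** (Ferbach et al. 2024). BT curation with pool size $K\ge2$ and reward $r$ sends $p$ to $T_{K,r}(p)=p\,H^p_{K,r}$, where

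$$H^p_{K,r}(x)=\mathbb E_{Y_1,\dots,Y_{K-1}\sim p}\left[\frac{K e^{r(x)}}{e^{r(x)}+\sum_l e^{r(Y_l)}}\right].$$

A *schedule* is a finite list of stages in which every faction appears. Stage $j$ names a faction $i_j$, a pool size $K_j\ge 2$ and an inverse temperature $\beta_j>0$, and applies $T_{K_j,\beta_jr_{i_j}}$. The *plain schedule* lets each faction act once, with a common pool size and $\beta_j=1$.

> **The accumulating loop.** Let $q_t$ be the distribution of the dataset. In round $t$, the stages are applied to $q_t$ in order, giving $T(q_t)$, and one batch with this distribution is appended. If the initial dataset has the size of $t_0\ge1$ batches, then
> $$q_{t+1}=(1-\gamma_t)\,q_t+\gamma_t\,T(q_t),\qquad \gamma_t=\frac1{t_0+t+1}.\tag{1}$$

With two stages, this follows Steps 1–4 of the Alignment Game and its experiments, in which the Owner samples from the accumulated dataset. The share of the initial data tends to zero.

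### 3.2 Assumptions

Rewards are fixed, and each trained model reproduces its curated distribution exactly. Equation (1) also ignores sampling noise. In the *sampled loop*, which we use once, the dataset starts with $t_0$ items and gains one random draw from $T(q_t)$ per round.

### 3.3 Pluralism and Stability

**Definition 2.** Two outputs are in the same *class* if each faction gives them equal rewards. A distribution is *mixed* if its support meets at least two classes. A fixed point of $T$ is *stable* if all eigenvalues of $DT$ there, on the tangent space of $\Delta$, have real part less than 1.

Curation never changes the proportions within a class, so the question is whether different classes can coexist.

## 4 Theoretical Results

All proofs are in the Appendix.

### 4.1 Two Factions: The Toggle Switch

**Theorem 1.** *Take two factions with any rewards, any schedule and any $t_0$. At every mixed fixed point, $DT$ has a real eigenvalue greater than 1. The set of $q_0$ from which $q_t$ converges to a mixed distribution has Lebesgue measure zero.*

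Outputs that coexist under two factions must be ranked by them in opposite orders. Every stage then amplifies a shift toward either end of that order, whichever faction is curating.

### 4.2 Three Factions: Stable Pluralism

**Theorem 2.** *Let $|\mathcal X|=3k$, let $\pi$ be any distribution supported on at most $k$ outputs, and let $\varepsilon>0$. There are three rewards and a pool size $K$ for which the plain schedule has a stable fixed point $q^\star$ with full support and $\|q^\star-\pi\|_1<\varepsilon$. Every class is a single output, and the three optimal sets are disjoint. Moreover:*

1. *For every $t_0$, the loop (1) converges to $q^\star$ from a nonempty open set of initial distributions.*
2. *From every initial dataset containing each output, the sampled loop converges to $q^\star$ with positive probability.*
3. *These conclusions persist, with a nearby $q^\star$, under small changes to the rewards.*

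Suppose the $n$ outputs lie in distinct classes. With two factions, every stable equilibrium has entropy zero. With three, the entropy can be arbitrarily close to $\log(n/3)$, which is within $\log 3$ of the maximum. The shrinking-support principle of Falahati et al. (2025, Remark 1) therefore has no extension to three factions.

The construction splits the outputs into three groups. In stage $j$, members of group $j$ crowd members of group $j+1$ out of the selection. An excess in group 1 suppresses group 2, which releases group 3, which suppresses group 1.

This correction overshoots: $DT(q^\star)$ has an eigenvalue of order $-\log^3K$. The same fixed point would be unstable if each batch replaced the dataset. Accumulation supplies the damping.

## 5 Sequential Curation as Social Choice

We state the three properties of Falahati et al. (2025, Theorem 4) for any number of factions, relative to a set $U$ of initial distributions.

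1. **Full Coverage:** $\liminf_t q_t(A_i\setminus A_j)>0$ for all $i\ne j$ and all $q_0\in U$.
2. **Symmetric Influence:** for each $q_0\in U$, the limit exists and is unchanged when the rewards are permuted among the factions.
3. **Initial Distribution Independence:** the limit exists and is the same for all $q_0\in U$.

The original theorem takes $U$ to be all distributions of full support. For two factions, Theorem 1 gives more: on every nonempty open $U$, the first property excludes each of the other two.

### 5.1 All Three Properties at Once

Let $\Delta_\delta=\{q\in\Delta:\min_xq(x)\ge\delta\}$.

**Theorem 3.** *Let $\mathcal X=\{1,2,3\}$ and $r_i(x)=\mathbf 1[x=i]$ for $i=1,2,3$. For every $\delta>0$ there is a schedule of 30 stages under which $q_t$ converges to the uniform distribution for every $q_0\in\Delta_\delta$, every $t_0$ and every permutation of the rewards. All three properties therefore hold on $\Delta_\delta$.*

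### 5.2 What Remains Impossible

**Theorem 4.** *Take any number of factions and any schedule. Let $C$ be the class of a maximizer of $W=\sum_j(1-1/K_j)\beta_jr_{i_j}$. If $q_0(C)$ is close enough to 1, then $q_t(C)\to1$. Hence, with two or more factions, Full Coverage never holds for all $q_0$ of full support.*

So $\delta$ in Theorem 3 can be made arbitrarily small, but the restriction cannot be dropped.

The maximizer of $W$ need not be optimal for the first mover. In the loop (1), the Owner therefore does not always determine the support, in contrast to Theorem 3 of Falahati et al. (2025).

## 6 A Numerical Illustration

The proofs do not use this example. Take three outputs and the rankings $1\succ2\succ3$, $2\succ3\succ1$ and $3\succ1\succ2$, with $K=32$ and reward gaps tending to infinity.

Let $a$ and $c$ be the masses of the current curator's best and worst outputs. The next curator sees

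$$a'=(1-a)^{32}-c^{32},\qquad c'=1-(1-a)^{32}.$$

The fixed point gives $q^\star\approx(0.069,\,0.033,\,0.898)$. The eigenvalues of a full round are approximately $-0.08\pm8.13\,\mathrm i$. The equilibrium is stable under accumulation, and 90% of the corpus is the output that the first mover likes least.

## 7 Conclusion

Three is the least number of factions for which sequential BT curation with accumulating data has a stable mixed equilibrium.

**Implications for AI alignment.** Merging stakeholders into an Owner and a Public can change the qualitative prediction, because it removes the feedback that sustains diversity. Whether old data are kept matters for the same equilibria.

**Limitations and future work.** Theorem 1 concerns limits, and does not exclude persistent oscillation with two factions. Theorem 2 uses designed rewards and gives no bound on $K$ or on the size of the basin. It prescribes the distribution of the dataset, and the intermediate models have different limits, also of full support. We do not know whether three factions suffice when $K=2$ and each acts once.

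## Appendix A: Proofs

### A.1 Preliminaries

The map $T$ is polynomial. We write $T(q)(x)=q(x)H(q,x)$, where $H>0$ is the product of the BT weights of the stages. By *log-odds* we mean $\log p$ modulo constant functions.

For one stage, put $w=e^r$ and $Z(s)=\sum_yp(y)e^{-sw(y)}$. From $1/a=\int_0^\infty e^{-sa}ds$,

$$H^p_{K,r}(x)=Kw(x)\int_0^\infty e^{-sw(x)}Z(s)^{K-1}ds .$$

Define probability measures $\nu_s(y)\propto p(y)e^{-sw(y)}$ and $\tau_x(ds)\propto e^{-sw(x)}Z(s)^{K-1}ds$. Differentiating shows that the derivative of the stage in log-odds is

$$f\longmapsto f(x)+(K-1)\int\nu_s(f)\,\tau_x(ds),\qquad\text{where}\quad \frac{d}{ds}\nu_s(f)=-\operatorname{Cov}_{\nu_s}(w,f).\tag{2}$$

We need a differentiable form of the large-pool limit of Ferbach et al. (2024).

**Lemma 1.** *Let $K\to\infty$. Suppose $p_K\to p$, where $p$ has full support, and $w_K\to w$ with $K^{-2}\le w_K\le\max w_K=1$. Put $\bar w=\sum_xp(x)w(x)$. Then the BT weight of $x$ is $(1+o(1))\,w_K(x)/\bar w$, and the log-odds derivative tends to the identity.*

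*Proof.* For some $c>0$ we have $Z(s)\le e^{-cs}$ on $[0,1]$. For $s\ge1$ we have $Z(s)^{K-1}\le e^{-c(K-2)}e^{-s/K^2}$, so this range contributes an exponentially small amount.

On $[0,1]$, substitute $s=y/K$. The integrand $e^{-sw_K(x)}Z(s)^{K-1}$ tends to $e^{-\bar wy}$ and is at most $e^{-cy/2}$. This gives the first claim.

Also, $(K-1)(\nu_{y/K}(f)-\nu_0(f))$ is $O(y)$ and tends to $-y\operatorname{Cov}_p(w,f)$. By dominated convergence, the second term of (2), less the constant $(K-1)\nu_0(f)$, has a limit independent of $x$. ∎

Since the sequences are arbitrary, the convergence is uniform on compact sets of parameters.

**Lemma 2.**

*(a) Every stable fixed point $q^\star$ of full support satisfies items 1 and 2 of Theorem 2.*

*(b) Call a fixed point unstable if $DT$ has an eigenvalue there with real part greater than 1. The set of $q_0$ whose orbit under (1) converges to an unstable fixed point is null.*

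*Proof.* Write $F=T-\mathrm{id}$ and $\Phi_t=\mathrm{id}+\gamma_tF$.

(a) In a suitable inner product, $\langle F(q),q-q^\star\rangle\le-c|q-q^\star|^2$ on an open ball $B$ of radius $\rho$ about $q^\star$. Put $V_t=|q_t-q^\star|^2$. For large $t$, $q_t\in B$ implies $V_{t+1}\le(1-c\gamma_t)V_t$, and hence convergence. Each $\Phi_t$ is continuous and maps every face of $\Delta$ into itself, so it is onto. The set of $q_0$ that reach $B$ at a given large time is therefore open and nonempty.

In the sampled loop, $\mathbb E[V_{t+1}\mid q_t]\le(1-2c\gamma_t)V_t+C\gamma_t^2$ on $B$. Every finite sequence of draws has positive probability, so for large $t_1$ we have $V_{t_1}\le\rho^2/4$ with positive probability.

From then on, $V_t+C\sum_{l\ge t}\gamma_l^2$, stopped on leaving $B$, is a nonnegative supermartingale starting below $\rho^2/2$. By the maximal inequality, the process stays in $B$ with probability at least $1/2$. Almost surely on that event, $V_t$ converges and $\sum\gamma_tV_t<\infty$. Hence $V_t\to0$.

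(b) Fix an unstable $q^\star$. Split the tangent space as $E^+\oplus E^-$, according to whether the eigenvalues of $A=DF(q^\star)$ have positive or nonpositive real part. Choose $c>0$ and an inner product making the two spaces orthogonal, with $\langle Av,v\rangle\ge3c|v|^2$ on $E^+$ and $\langle Av,v\rangle\le c|v|^2$ on $E^-$. Put $Q(v)=|v^+|^2-|v^-|^2$.

Let $N$ be a compact convex neighborhood of $q^\star$ in $\Delta$ on which $\|DF-A\|\le c/2$. For $q,q'\in N$, $v=q-q'$ and large $t$,

$$Q(\Phi_tq-\Phi_tq')\ge(1+4c\gamma_t)Q(v)+(c\gamma_t-C\gamma_t^2)|v|^2\ge(1+4c\gamma_t)Q(v).$$

Since $\sum\gamma_t=\infty$, two orbits that stay in $N$ from time $t$ on cannot differ at time $t$ by a nonzero vector of $E^+$. Their possible positions at time $t$ form a closed set, which is null by Fubini's theorem.

At a vertex $\delta_x$, in the coordinates $(q(y))_{y\ne x}$, the matrix $D\Phi_l$ is diagonal with positive entries. The polynomial $\det D\Phi_l$ is thus nonzero almost everywhere, so preimages of null sets under $\Phi_l$ are null. Finally, the interiors of countably many sets $N$ cover all unstable fixed points. ∎

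### A.2 Proof of Theorem 1

Let $q^\star$ be a mixed fixed point, so that $H(q^\star,\cdot)=1$ on its support. Each BT weight is strictly increasing in the reward. Hence no class in the support Pareto dominates another. Number these classes $1,\dots,h$, with $h\ge2$, so that $r_1$ strictly increases and $r_2$ strictly decreases.

Every stage preserves the face spanned by the support. On this face, (2) preserves the functions that are constant on classes. Modulo constants, give such a function the coordinates $f(i+1)-f(i)$, for $1\le i<h$.

A basis vector is the indicator $f$ of the classes above some $i$. In any stage, $f$ is a nonconstant monotone function of $w$. By (2), $\nu_s(f)$ is strictly monotone in $s$, in the opposite direction. The derivative of $\int\nu_s(f)\,\tau_x(ds)$ with respect to the parameter $w(x)$ in $\tau_x$ is $-\operatorname{Cov}_{\tau_x}(s,\nu_s(f))$. So this integral is strictly monotone in $w(x)$, in the same direction as $f$. For either faction, it strictly increases with the class number.

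Each stage therefore acts as $I+P_j$, where all entries of $P_j$ are positive. The product has the same form, and by the Perron–Frobenius theorem it has a real eigenvalue greater than 1.

Since $\sum\gamma_t=\infty$, any limit of (1) is a fixed point. Lemma 2(b) completes the proof. ∎

### A.3 Proof of Theorem 2

Put $m=k-1$. Name the outputs $x_{j,i}$, where the *group* $j$ is taken modulo 3 and $0\le i\le m$. After a small perturbation, $\pi$ has positive masses $\pi_0,\dots,\pi_m$ on group 3.

Faction $j$ acts in stage $j$. It ranks the pairs $x_{j,i}\succ x_{j+1,i}$ one after another, from the top, in the order

- $i=1,2,\dots,m,0$ if $j=1$ or $j=3$;
- $i=m,m-1,\dots,1,0$ if $j=2$.

Each of these outputs is its own *tier*. Group $j+2$ forms a single bottom tier, with BT weight 1 on $x_{j+2,0}$ and weights $\theta_{j,i}$ on its other members.

Until Step 5, each faction chooses from the best tier present in its pool. An output $x$ outside the bottom tier, with total mass $u$ ranked above it, is then selected with probability

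$$\hat p(x)=(1-u)^K-(1-u-p(x))^K.\tag{3}$$

For a parameter $g>0$ and $1\le i\le m$, set

$$\lambda_{1,i}=\lambda_{2,i}=g,\qquad \lambda_{3,i}=\log\frac{\pi_0+\sum_{l\ge i}\pi_l}{\pi_0+\sum_{l>i}\pi_l}.$$

We choose $g$ first, then $K$, and finally the gaps between tiers.

**Step 1: a reduced matrix.** This step is vacuous if $m=0$. Let $L$ be the $m\times m$ matrix with ones on and below the diagonal and zeros above. Put $L_1=L_3=L$ and $L_2=L^\top$, and define

$$D_j=\operatorname{diag}(\lambda_{j,i}),\quad \phi(\lambda)=\frac{\lambda}{e^\lambda-1},\quad N_j=L_jD_j,\quad G_j=L_j^\top D_j+\phi(D_j).$$

Let $M_j$ act on $(\xi_1,\xi_2,\xi_3)\in(\mathbb R^m)^3$ by

$$(\xi_j,\ \xi_{j+1},\ \xi_{j+2})\longmapsto(G_j\xi_j,\ \ \xi_{j+1}-N_j\xi_j,\ \ \xi_{j+2}).$$

*Claim: for large $g$, all eigenvalues of $M=M_3M_2M_1$ have real part less than 1.*

Use the variables $y_1=\xi_1$, $y_2=\xi_2-N_1y_1$ and $y_3=\xi_3-N_2y_2$. This change has determinant one, and $M\xi=(G_1y_1-N_3y_3,\ G_2y_2,\ G_3y_3)$.

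As $g\to\infty$, $M/g^2$ tends to a matrix whose only nonzero block column is the first. Its diagonal block is $-PL$, where $P=LD_3L^\top$ is positive definite. If $PLv=\mu v$ with $v\neq0$, then $v^*Lv=\mu\,v^*P^{-1}v$. Since $L+L^\top=I+\mathbf 1\mathbf 1^\top$ is positive definite, $\operatorname{Re}\mu>0$. So $m$ eigenvalues of $M$ have real parts tending to $-\infty$.

For the other eigenvalues, note that

$$\det(\mu-M)=\det\begin{pmatrix}\mu-G_1&0&N_3\\ \mu N_1&\mu-G_2&0\\0&\mu N_2&\mu-G_3\end{pmatrix}.$$

Divide the first two block columns by $g$ and take a Schur complement:

$$\frac{\det(\mu-M)}{g^{2m}}\longrightarrow\det\begin{pmatrix}-L^\top&0&LD_3\\ \mu L&-L&0\\0&\mu L^\top&\mu-G_3\end{pmatrix}=\det(\mu^2LD_3+\mu-G_3).$$

The limit has degree $2m$, so the remaining $2m$ eigenvalues converge to its roots. It suffices to show that no root has $\operatorname{Re}\mu\ge1$.

Suppose one does. Write $\lambda_i=\lambda_{3,i}$ and $d_i=(\mu-\phi(\lambda_i))/\lambda_i$. Then $(\mu^2L-L^\top+\operatorname{diag}d_i)z=0$ for some $z\ne0$. With $S_i=z_1+\dots+z_i$, row $i$ reads

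$$(d_i+\mu^2)S_i=(d_i-1)S_{i-1}+S_m .$$

Put $\zeta=\mu-1$ and $\eta_i=(1-\phi(\lambda_i))/\lambda_i\in(0,1)$, and consider

$$R_i=\frac{d_i-1}{d_i+\mu^2}=\frac{\zeta/\lambda_i+\eta_i-1}{\zeta^2+(2+1/\lambda_i)\zeta+1+\eta_i}.$$

The denominator is a quadratic with positive coefficients, so it has no zero with $\operatorname{Re}\zeta\ge0$. At $\zeta=\mathrm iv$, its squared modulus exceeds that of the numerator by

$$v^4+(2-2\eta_i+4/\lambda_i)v^2+4\eta_i>0.$$

Also $R_i\to0$ at infinity. By the maximum principle, $|R_i|<1$ whenever $\operatorname{Re}\zeta\ge0$.

The numbers $Y_i=(1+\mu^2)S_i-S_m$ satisfy $Y_i=R_iY_{i-1}$, with $Y_0=-S_m$ and $Y_m=\mu^2S_m$. Since $|\mu|\ge1$, this forces $S_m=0$. Then all $Y_i$ vanish, and $1+\mu^2\neq0$ gives $z=0$. This contradiction proves the claim. Fix such a $g$.

**Step 2: a fixed point.** For large $K$ we build distributions $p^1,p^2,p^3$ such that stage $j$ sends $p^j$ to $p^{j+1}$.

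For $i\ge1$, set $p^j(x_{j,i})=\lambda_{j,i}/K$. Going down faction $j$'s ranking, choose $\rho_{j,i}=p^j(x_{j+1,i})$ so that (3) equals $\lambda_{j+1,i}/K$. Here $u=O(1/K)$, so a solution exists and $\rho_{j,i}=\Theta(K^{-2})$. Let $u_j$ be the total of these $2m$ masses, and let $\rho_j=\sum_i\rho_{j,i}$.

The masses $a_j=p^j(x_{j,0})$ and $b_j=p^j(x_{j+1,0})$ must satisfy

$$(1-u_j-a_j)^K=a_{j+1}+b_{j+1}+\rho_{j+1},\qquad(1-u_j-a_j-b_j)^K=b_{j+1}+\rho_{j+1}.\tag{4}$$

Equivalently,

$$\begin{aligned}a_j&=1-u_j-(a_{j+1}+b_{j+1}+\rho_{j+1})^{1/K},\\ b_j&=(a_{j+1}+b_{j+1}+\rho_{j+1})^{1/K}-(b_{j+1}+\rho_{j+1})^{1/K}.\end{aligned}$$

Put $\kappa_1=\log K$ and $\kappa_2=\log\log K$. Consider the box on which all $Ka_j/\kappa_1$ and $Kb_j/\kappa_2$ lie in $[\frac12,2]$. Uniformly for $y\in[1/K,1]$, we have $K(1-y^{1/K})=\log(1/y)+o(1)$. So on the box, the two right-hand sides are $(1+o(1))\kappa_1/K$ and $(1+o(1))\kappa_2/K$. Brouwer's theorem gives a solution with

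$$Ka_j\sim\kappa_1,\qquad Kb_j\sim\kappa_2 .$$

Define $p^{j+1}$ on group $j$ by the selection probabilities (3) of stage $j$. By (4), $p^{j+1}$ has total mass one.

As $K\to\infty$, the mass $p^{j+1}(x_{j,i})$ tends to $e^{-\sigma}(1-e^{-\lambda_{j,i}})$ for $i\ge1$, and to $e^{-\sigma}$ for $i=0$. Here $\sigma$ is the sum of $\lambda_{j,l}$ over the $x_{j,l}$ that faction $j$ ranks above $x_{j,i}$. These limits are positive, and for $j=3$ they equal $\pi_i$. Hence $p^1\to\pi$.

By (4), the bottom tier of stage $j$ receives the correct total mass. It remains to give each $x_{j+2,i}$ with $i\ge1$ the following share of that total:

$$\epsilon_i=\frac{\rho_{j+1,i}}{b_{j+1}+\rho_{j+1}}=\Theta\!\left(\frac1{K\kappa_2}\right).$$

Let $\bar p$ be $p^j$ conditioned on the bottom tier. It has a positive limit. That tier wins only when it fills the pool, so the shares are given by BT curation of $\bar p$ with pool size $K$.

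Consider the box on which $\theta_{j,i}\bar p_i/\bar p_0\in[\epsilon_i/2,\,2\epsilon_i]$ for each $i$. By Lemma 1, share $i$ is $(1+o(1))\,\theta_{j,i}\bar p_i/\bar p_0$ uniformly on this box. The Poincaré–Miranda theorem gives weights with exactly the required shares. Thus $p^1$ is a fixed point of full support.

**Step 3: the derivative of one stage.** Describe the input $p$ of stage $j$ by the coordinates

$$\alpha=\log p(x_{j,0}),\qquad\omega=\log\frac{p(x_{j+1,0})}{p(x_{j,0})},\qquad\xi_{j,i}=\log p(x_{j,i}),\qquad\xi_{l,i}=\log\frac{p(x_{l,i})}{p(x_{l,0})}\ \ (l\ne j),$$

for $1\le i\le m$. Describe its output by the coordinates of stage $j+1$, marked with primes. Differentials are taken at $p^j$, and $o(1)$ denotes a linear form whose coefficients tend to zero.

With $y=p(x)/(1-u)$, equation (3) gives

$$d\log \hat p(x)=-\frac{K\,du}{1-u}+\psi\,d\log y,\qquad\psi=\frac{Ky(1-y)^{K-1}}{1-(1-y)^K}.$$

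Here $d\log y=d\log p(x)+o(1)$. For $i\ge1$, $\psi$ tends to $\phi(\lambda_{j,i})$ at $x_{j,i}$ and to 1 at $x_{j+1,i}$. It tends to 0 at $x_{j,0}$ and $x_{j+1,0}$.

For every $x$ ranked at or above $x_{j,0}$, we have $K\,du=\sum\lambda_{j,l}\,d\xi_{j,l}+o(1)$, summed over the $x_{j,l}$ ranked above $x$. Using Lemma 1 for the bottom tier, we obtain

$$\begin{aligned}d\xi_j'&=G_j\,d\xi_j+o(1),\\ d\xi_{j+1}'&=d\xi_{j+1}-N_j\,d\xi_j+(d\alpha+d\omega)\mathbf 1+o(1),\\ d\xi_{j+2}'&=d\xi_{j+2}+o(1).\end{aligned}$$

For $x=x_{j+1,0}$ we have $K\,du=Ka_j\,d\alpha+O(1)$, so $d\alpha'/\kappa_1=-d\alpha+o(1)$. With $y$ taken at this same output,

$$\omega'=\log\frac{(1-y)^K}{1-(1-y)^K}-\log\Big(1+\sum_ie^{\xi'_{j+2,i}}\Big).$$

Since $Ky\sim\kappa_2$, this gives $d\omega'/\kappa_2=-d\alpha-d\omega+o(1)$.

In the order $(\alpha,\omega,\xi)$, the derivative of stage $j$ is therefore $\Sigma\Gamma_j$, where

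$$\Sigma=\operatorname{diag}(\kappa_1,\kappa_2,1,\dots,1),\qquad\Gamma_j\longrightarrow\begin{pmatrix}-1&0&0\\-1&-1&0\\ *&*&M_j\end{pmatrix}.$$

**Step 4: the spectrum of a round.** Let $J=\Sigma\Gamma_3\Sigma\Gamma_2\Sigma\Gamma_1$, which has size $d=3m+2$. Since $\Sigma/\kappa_1$ tends to the projection onto the first coordinate, $\operatorname{tr}J/\kappa_1^3\to-1$.

For $l\ge2$, the scaled exterior power $(\wedge^l\Sigma)/(\kappa_1\kappa_2)$ tends to the projection onto the basis vectors that contain both $\alpha$ and $\omega$. By block triangularity, the compression of $\wedge^l\Gamma_j$ to their span tends to $\wedge^{l-2}M_j$. Hence

$$\frac{\operatorname{tr}\wedge^lJ}{(\kappa_1\kappa_2)^3}\longrightarrow\operatorname{tr}\wedge^{l-2}M .$$

Up to sign, these traces are the coefficients of the characteristic polynomial. Thus

$$\det(\mu-J)=\mu^d+(1+o(1))\,\kappa_1^3\mu^{d-1}+(\kappa_1\kappa_2)^3\chi_K(\mu),$$

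where $\chi_K$ has degree $d-2$ and tends coefficientwise to $\det(\mu-M)$. Now apply Hurwitz's theorem at three scales.

- With $\mu=\kappa_1^3z$, the normalized polynomial tends to $z^{d-1}(z+1)$. One root is $-(1+o(1))\kappa_1^3$.
- With $\mu=\kappa_2^3z$, it tends to $z^{d-2}(z+1)$. One root is $-(1+o(1))\kappa_2^3$.
- With $\mu$ bounded, it tends to $\det(\mu-M)$. So $d-2$ roots converge to the eigenvalues of $M$.

This accounts for all $d$ roots. By Step 1, $p^1$ is stable for large $K$. Fix such a $K$, large enough that $p^1$ is also within $\varepsilon/2$ of the original target.

**Step 5: finite rewards.** On the bottom tier, let $r_j$ be the logarithm of the chosen weight. Elsewhere, let $r_j(x)$ be $\Lambda$ times the number of tiers below $x$.

As $\Lambda\to\infty$, the choice probabilities in each pool converge to those of the tiered rule. So the polynomial $T$ converges coefficientwise to the tiered map. Since 1 is not an eigenvalue of $J$, the implicit function theorem gives a stable fixed point $q^\star$ near $p^1$ for large $\Lambda$. The same argument gives item 3.

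Faction $j$ distinguishes each member of group $j$ from all other outputs, and its unique optimum lies in that group. So the classes are single outputs and the optimal sets are disjoint. Lemma 2(a) gives items 1 and 2. ∎

### A.4 Proof of Theorem 3

Work in log-odds $\ell\in\mathbb R^3/\mathbb R\mathbf 1$, with indices modulo 3. Limits of maps are taken in $C^1$ on compact sets. Such limits are preserved by composition.

**Two limiting stages.** By Lemma 1, a stage of faction $i$ with $K\to\infty$ tends to translation by $\beta e_i$. Since $e_1+e_2+e_3=0$, three stages approximate any translation.

A stage of faction $i$ with $K=3$ and $\beta\to\infty$ sends $p(i)$ to $1-(1-p(i))^3$ and preserves the ratio of the other two masses. In log-odds it adds $\log(y^2+3y+3)$ to $\ell_i$, where $y=e^{\ell_i}/(e^{\ell_{i-1}}+e^{\ell_{i+1}})$.

Translate by $\Lambda(2e_i+e_{i-1})$ before this stage and by $-\Lambda(4e_i+e_{i-1})$ after it. As $\Lambda\to\infty$, the composite tends to the linear map $E_i$ that replaces $\ell_i$ by $3\ell_i-2\ell_{i-1}$.

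**A round that reverses the odds.** Applying $E_3E_2E_1$ twice gives

$$(1,0,0)\mapsto(3,-6,12)\mapsto(-15,12,12),\qquad(0,1,0)\mapsto(0,3,-6)\mapsto(12,-15,12).$$

So $(E_3E_2E_1)^2=-27I$ modulo constants. After merging adjacent translations, this uses six stages with $K=3$ and seven translations. Schedules of 27 stages therefore approximate

$$T_*(q)(x)=\frac{q(x)^{-27}}{\sum_yq(y)^{-27}} .$$

We also need the uniform distribution $\bar q$ to be exactly fixed. To the $n$-th approximating schedule, append one stage per faction with pool size $n$ and inverse temperature $1+v_i$, where $\sum_iv_i=0$ and $|v|\le\frac12$. The image of $\ell=0$ is $v+h_n(v)$, where $h_n$ is continuous and tends to zero uniformly. Brouwer's theorem gives $v_n=-h_n(v_n)\to0$. The resulting maps have 30 stages, fix $\bar q$, and still converge to $T_*$.

**Convergence.** Shrink $\delta$ so that $2\delta<(1+2^{28})^{-1}$. Choose one of these maps $T$ such that, on $\Delta_\delta$ and in the Euclidean norm,

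$$|T(q)-T_*(q)|\le\min\{\delta,\ \tfrac12|q-\bar q|\}.$$

This is possible because the convergence is $C^1$, the set $\Delta_\delta$ is convex, and both maps fix $\bar q$.

The set $\Delta_\delta$ is invariant under (1). Indeed, if $q_t(x)>2\delta$, then $q_{t+1}(x)\ge\delta$ because $\gamma_t\le\frac12$. If $q_t(x)\le2\delta$, then $T_*(q_t)(x)\ge(1+2^{28})^{-1}$, so $T(q_t)(x)\ge\delta$.

The entries of $q$ and $T_*(q)$ are oppositely ordered, so $\langle q-\bar q,\ T_*(q)-\bar q\rangle\le0$ by Chebyshev's sum inequality. Hence $\langle q-\bar q,\ T(q)-q\rangle\le-\frac12|q-\bar q|^2$ on $\Delta_\delta$. Since $T$ is Lipschitz and fixes $\bar q$,

$$|q_{t+1}-\bar q|^2\le(1-\gamma_t+C\gamma_t^2)\,|q_t-\bar q|^2 .$$

Thus $q_t\to\bar q$. Permuting the rewards only relabels the outputs, which preserves both $\Delta_\delta$ and $\bar q$. ∎

### A.5 Proof of Theorem 4

Let $x\in C$ and $y\notin C$, and put $z_j=\beta_j(r_{i_j}(y)-r_{i_j}(x))$. Some $z_j$ is nonzero. By the AM–GM inequality, $e^z+K-1\ge Ke^{z/K}$, with equality only at $z=0$.

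Every stage fixes a distribution $p$ supported on $C$. For such $p$,

$$H(p,y)=\prod_j\frac{K_je^{z_j}}{e^{z_j}+K_j-1}<e^{W(y)-W(x)}\le1 .$$

By compactness there is $c>0$ such that $H(q,y)\le1-c$ for all $y\notin C$ whenever $q(C)\ge1-c$. From any such start, round $t$ multiplies the mass outside $C$ by at most $1-c\gamma_t$. So $q_t(C)\to1$.

A single class cannot meet both $A_i\setminus A_j$ and $A_j\setminus A_i$. Full Coverage therefore fails from these starts, which include distributions of full support. ∎
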